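# CVaR Regression Based on Quantile Regressions with Logarithmically Many Intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Golodnikov, Kuzmenko, and Uryasev reduced CVaR (superquantile) regression on $\nu$ equally probable observations to a mixed-quantile regression with about $(1-\alpha)\nu$ intercepts and $(1-\alpha)\nu^2$ terms. We reduce it to a sequence of weighted quantile regressions, each with $O(\log\nu)$ intercepts and $O(\nu\log\nu)$ terms, some of which are differences of observations. Relative accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ regressions, whatever the data, the confidence level, and the number of factors. For a design of full rank, extreme solutions become exactly optimal after finitely many steps. Each observation enters $O(\log\nu)$ terms, so sparsity is preserved. Except for this last property, the results extend to arbitrary positive probabilities, with $\log\nu$ replaced by $\log(1/\min_i p_i)$. The main tool is a constant-factor approximation, by a sparse network, of the risk of the CVaR quadrangle minus any of its linear minorants. For equal probabilities, logarithmically many intercepts are necessary for such an approximation, and with that many intercepts the number of terms is also optimal in order. The absolute constants are very large, and the results are theoretical.

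**Keywords:** CVaR; superquantile; quadrangle; quantile regression; risk envelope; linear programming; cut function; expander

## 1. Introduction

The main result of this paper is that CVaR regression costs no more than quantile regression, up to logarithmic factors. We replace one large mixed-quantile problem by a short sequence of small quantile problems. The dual solution of each problem determines the weights of the next.

Quantile regression minimizes the error of Koenker and Bassett (1978). CVaR regression, introduced by Rockafellar et al. (2014), minimizes the error of the CVaR quadrangle. Golodnikov et al. (2019, Lemmas 1 and 4) proved that for $\nu$ equally probable observations this is equivalent to minimizing a Rockafellar error with $\nu-\lfloor\nu\alpha\rfloor$ confidence levels. Every level has its own intercept and its own copy of the data, so the problem grows quadratically with $\nu$.

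Other approaches are available. Let $m$ be the number of factors.

- Sorting networks give an exact linear program of size $O(\nu\log\nu)$ for equal probabilities (Goemans 2015; Kaibel and Pashkovich 2011). It has new free variables for every comparator, so the low dimension of the regression is lost.
- Ellipsoid and cutting plane methods keep the dimension $m$ (Černý et al. 2019; Jiang et al. 2020). Their guarantees involve at least $m$ passes through the data.
- Veldt et al. (2021) approximate a concave function of cardinality by a few graph gadgets, which in our setting are quantile levels. The number of gadgets grows with the required accuracy.
- Axiotis et al. (2021) repeatedly approximate a submodular function, shifted by the current dual solution, by a directed cut function. Our iteration follows their scheme. Their approximation, due to Devanur et al. (2013), uses up to $\nu^2$ arcs and loses a factor $\nu^2/4$.

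For the CVaR quadrangle, we prove that $O(\nu\log\nu)$ arcs and $O(\log\nu)$ extra nodes give an absolute constant factor at every dual solution. Table 1 shows the effect.

**Table 1.** Reductions of CVaR regression for equal probabilities and fixed $\alpha$.

| Approach | Problems solved | Terms or constraints | Free variables |
|---|---|---|---|
| Golodnikov et al. (2019) | 1 | $\Theta(\nu^2)$ | $m+\Theta(\nu)$ |
| Sorting networks | 1 | $O(\nu\log\nu)$ | $m+O(\nu\log\nu)$ |
| General cut approximation | $O(\nu^2\log(\nu/\varepsilon))$ | $O(\nu^2)$ | $m$ |
| This paper | $O(\log(1/\varepsilon))$ | $O(\nu\log\nu)$ | $m+O(\log\nu)$ |

The reduction does not depend on how the quantile regressions are solved, and it assumes no relation between $\nu$ and $m$.

One step of the proof sparsifies a weighted tournament. The closest earlier result is that of Yoshida (2026), who obtained $(1\pm\varepsilon)$-sparsifiers of nearly linear size for unweighted tournaments, also by comparison with the transitive tournament in score order. We need only a constant factor, but we need weights, a degree bound, and a construction from the scores alone. Replacing all pairwise comparisons by an expander goes back to Ajtai et al. (1983); see Kyng et al. (2016) for product weights.

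We study the optimization problem only. Its solution need not recover the conditional CVaR in a general statistical model (Li et al. 2026).

Section 2 fixes notation. Section 3 states the approximation theorem, and Section 4 the matching lower bounds. Section 5 gives the reduction, Section 6 treats inexact solvers, and Section 7 concludes. Appendix A contains the linear programs, and Appendices B–E contain the longer proofs.

## 2. CVaR Quadrangle, Risk Envelope, and Network Functionals

Let $\mathcal N=\{1,\dots,\nu\}$, $\nu\ge2$, index observations with probabilities $p_i>0$. Random values are vectors $X\in\mathbb R^\nu$. Put

$$\omega=\min_i p_i,\qquad \Lambda=\log_2(1/\omega),$$

so that $\Lambda=\log_2\nu$ for equal probabilities. We write $[t]^\pm=\max\{\pm t,0\}$ and $x(S)=\sum_{i\in S}x_i$. Constants in $O(\cdot)$ and $\lesssim$ are absolute. Real arithmetic, comparisons, and logarithms have unit cost.

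**CVaR Quadrangle** (Rockafellar et al. 2014), for $\alpha\in(0,1)$.

- Statistic: $CVaR_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1VaR_\beta(X)\,d\beta$, where $VaR_\beta$ is the lower $\beta$-quantile.
- Risk: $\bar{\mathcal R}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1CVaR_\beta(X)\,d\beta$.
- Deviation: $\bar{\mathcal D}_\alpha(X)=\bar{\mathcal R}_\alpha(X)-p^TX$.
- Error: $\bar{\mathcal E}_\alpha(X)=\frac1{1-\alpha}\int_0^1[CVaR_\beta(X)]^+d\beta-p^TX$.

We use their result that $\min_{C_0}\bar{\mathcal E}_\alpha(X-C_0)=\bar{\mathcal D}_\alpha(X)$, with the minimum attained at $C_0=CVaR_\alpha(X)$.

Define

$$w_i=\frac{p_i}{1-\alpha},\qquad q(t)=[\ln(1/t)]^+,\qquad g(s)=\int_0^sq(t)\,dt=\int_0^1\min\{s,u\}\frac{du}u .$$

The substitution $u=(1-\beta)/(1-\alpha)$ gives $\bar{\mathcal R}_\alpha(\mathbf 1_S)=g(w(S))$. Quantiles are additive on comonotone vectors. Hence, whenever $y(\mathcal N)=1$,

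$$G_y(X):=\bar{\mathcal R}_\alpha(X)-y^TX=\int_{\mathbb R}F_y(\{i:X_i>\tau\})\,d\tau,\qquad F_y(S):=g(w(S))-y(S).\tag{1}$$

The *risk envelope* is the polytope of linear minorants of the risk:

$$\mathcal Q=\{y:\ y^TX\le\bar{\mathcal R}_\alpha(X)\text{ for all }X\}=\{y:\ y(\mathcal N)=1,\ F_y\ge0\}.$$

It contains $p$, and its support function is $\bar{\mathcal R}_\alpha$. Since $g\le1$, every $y\in\mathcal Q$ satisfies $y\ge0$ and $F_y\le1$.

A *network* is a directed graph with capacities $c_{ab}\ge0$, whose nodes are the $\nu$ observations and $r$ auxiliary nodes. Each auxiliary node carries an intercept $B_k$. The *network functional* is

$$H(X)=\min_{B\in\mathbb R^r}\sum_{(a,b)}c_{ab}[\zeta_a-\zeta_b]^+,\qquad\zeta=(X,B).\tag{2}$$

The *cut function* $h(S)$, $S\subseteq\mathcal N$, is the least capacity leaving $S\cup S'$, over all sets $S'$ of auxiliary nodes. The following identity is standard.

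**Lemma 1.** $H(X)=\int_{\mathbb R}h(\{i:X_i>\tau\})\,d\tau$.

**Proof.** For fixed $B$, the sum in (2) is the integral over $\tau$ of the capacity leaving $\{a:\zeta_a>\tau\}$. This gives "$\ge$". Conversely, $H$ is sublinear, is unchanged by adding constants, and satisfies $H(\mathbf 1_S)\le h(S)$. Write $X$ as a constant plus a nonnegative combination of the indicators of its upper level sets. □

**Example 1.** A Koenker–Bassett error of $X-B_k$ is a sum of terms $[X_i-B_k]^+$ and $[B_k-X_i]^+$. Thus Set 1 of Golodnikov et al. (2019) represents $G_p=\bar{\mathcal D}_\alpha$ exactly by a network with $r=\nu-\lfloor\nu\alpha\rfloor$ and $2r\nu$ arcs.

## 3. A Logarithmic Set of Parameters for the CVaR Quadrangle

**Theorem 1.** *There is an absolute constant $K>1$ with the following property. For all $\alpha\in(0,1)$, all positive probabilities, and every $y\in\mathcal Q$, one can construct in $O(\nu\Lambda^2)$ operations a network with $O(\Lambda)$ auxiliary nodes, $O(\nu\Lambda)$ arcs, and capacities at most 1, whose functional $H_y$ satisfies*

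$$H_y(X)\le\bar{\mathcal R}_\alpha(X)-y^TX\le K\,H_y(X)\qquad\text{for all }X\in\mathbb R^\nu.\tag{3}$$

*For equal probabilities, every observation is incident to $O(\log\nu)$ arcs.*

**Proof.** See Appendices B and C. □

**Note.** Inequality (3) has no additive error, even when $y$ is on the boundary of $\mathcal Q$ and $G_y$ vanishes at nonconstant vectors. An approximation of $\bar{\mathcal D}_\alpha$ alone would not give this, because subtracting a linear function destroys relative accuracy.

## 4. Lower Bounds on the Number of Parameters

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $K\ge1$. Let the probabilities be equal and $\nu$ sufficiently large. There is $y\in\mathcal Q$ such that every network satisfying (3) has at least $\frac{\alpha}{320K}\log_2\nu$ auxiliary nodes. If it has at most $\nu^{1/4}$ auxiliary nodes, then it has at least $\frac{\alpha}{320K}\nu\log_2\nu$ arcs.*

**Proof.** See Appendix D. □

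## 5. On the Estimation of CVaR with Quantile Regression

Let $V\in\mathbb R^\nu$ contain the observed values and $Y\in\mathbb R^{\nu\times m}$ the factors. Put $Z_0(C)=V-YC$.

**Optimization Problem 1** (CVaR regression)

$$\mathcal E^*=\min_{C_0,C}\bar{\mathcal E}_\alpha(Z_0(C)-C_0)=\min_C\bar{\mathcal D}_\alpha(Z_0(C)).$$

**Optimization Problem 2** (for a given $y\in\mathcal Q$)

$$\min_C H_y(Z_0(C)).$$

Both minima over $C$ are attained, since the objectives are nonnegative and polyhedral. By (2), Problem 2 is a weighted quantile regression in $(C,B)$: a weighted sum of positive and negative parts of linear residuals. Appendix E converts it into an ordinary median regression.

If its optimal value is $h^*$, its dual (Appendix A) supplies $z\in\mathbb R^\nu$ with

$$z^TX\le H_y(X)\ \text{ for all }X,\qquad Y^Tz=0,\qquad z^TV=h^*.\tag{4}$$

Start from $y^0=p$ and repeat the following for $n=0,1,\dots$

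- **Step 1.** Solve Problem 2 for $y=y^n$, obtaining $C^n$ and $z^n$.
- **Step 2.** Set $C_0^n=CVaR_\alpha(Z_0(C^n))$ and $y^{n+1}=y^n+z^n$.

**Theorem 3.** *For all data, all $\alpha\in(0,1)$, and all positive probabilities, every $y^n$ lies in $\mathcal Q$, and*

$$\bar{\mathcal E}_\alpha(Z_0(C^n)-C_0^n)\le\big(1+K(1-1/K)^n\big)\,\mathcal E^*.\tag{5}$$

*Thus, for $\varepsilon\in(0,1/2)$, relative accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ weighted quantile regressions with $m+O(\Lambda)$ coefficients and $O(\nu\Lambda)$ terms.*

*Suppose also that $(\mathbf 1,Y)$ has full column rank and each $C^n$ is an extreme point of the optimal set of Problem 2. Then $(C_0^n,C^n)$ solves Problem 1 exactly for all sufficiently large $n$.*

**Proof.** By (3), (4), and induction, $y^n\in\mathcal Q$ and $Y^T(y^n-p)=0$. With $\ell_n=(y^n-p)^TV$, it follows that

$$\bar{\mathcal D}_\alpha(Z_0(C))=\ell_n+G_{y^n}(Z_0(C))\quad\text{for all }C.\tag{6}$$

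Let $d_n=\mathcal E^*-\ell_n$, and let $h_n$ be the optimal value in Step 1. Minimizing (3) over $X=Z_0(C)$ gives $h_n\le d_n\le Kh_n$. By (4),

$$d_{n+1}=d_n-h_n\le(1-1/K)d_n,\qquad d_0=\mathcal E^*.$$

Also $\bar{\mathcal D}_\alpha(Z_0(C^n))\le\ell_n+Kh_n\le\mathcal E^*+Kd_n$. This proves (5).

The deviation is positive on nonconstant vectors. Under the rank assumption, (3) and (6) therefore make the optimal set of Problem 2 compact, so it has extreme points. Consider the arrangement of the hyperplanes $\{C:Z_0(C)_i=Z_0(C)_j\}$, over pairs of distinct rows of $Y$. By Lemma 1, the objective of Problem 2 is affine on each face of this arrangement. If a minimizer lies in the relative interior of a face, then the whole face is optimal. Hence $C^n$ is a vertex of the arrangement.

The vertices form a finite set independent of $n$. So $C^n$ is optimal once $K(1-1/K)^n\mathcal E^*$ is smaller than every positive value of $\bar{\mathcal D}_\alpha(Z_0(C))-\mathcal E^*$ on this set. □

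**Corollary 1.** *For every data set there is $y^*\in\mathcal Q$, depending on the data, for which Problems 1 and 2 have the same optimal vectors $C$.*

**Proof.** Linear programming duality gives $y^*\in\mathcal Q$ with $Y^T(y^*-p)=0$ and $(y^*-p)^TV=\mathcal E^*$. Then $G_{y^*}(Z_0(C))=\bar{\mathcal D}_\alpha(Z_0(C))-\mathcal E^*$. Apply (3). □

## 6. Inexact Solvers and Sparse Data

A *median regression solver* receives $A$, $b$, and $\delta>0$. With $OPT=\min_u\|b-Au\|_1$, it returns vectors $u$ and $x$ such that

$$\|b-Au\|_1\le OPT+\delta,\qquad\|x\|_\infty\le1,\qquad\|A^Tx\|_\infty\le\delta,\qquad b^Tx\ge OPT-\delta.$$

Let $\operatorname{nnz}$ denote the number of nonzero entries.

**Corollary 2.** *Let $W\ge2$ bound the absolute values of the entries of $V$ and $Y$, and also $\|C^*\|_1$ for some optimal $C^*$. For $\varepsilon\in(0,1/2)$, coefficients with error at most $\mathcal E^*+\varepsilon$ can be found with $O(\log(W/\varepsilon))$ calls to a median regression solver. Each call has $O(\nu\Lambda+m)$ rows and $m+O(\Lambda)$ columns. Its entries and $1/\delta$ are bounded by $(mW/(\omega\varepsilon))^{O(1)}$. For equal probabilities, its matrix has $O((\operatorname{nnz}(Y)+\nu)\log\nu+m)$ nonzero entries.*

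**Proof.** See Appendix E. □

For an $n\times d$ matrix, randomized solvers run in time $\tilde O(nd+d^{2.5})$ (van den Brand et al. 2021, Theorems 1.1 and 1.2) and $\tilde O((\operatorname{nnz}(A)+d^2)\sqrt d)$ (Lee and Sidford 2015). Here $\tilde O$ hides powers of the logarithms of the dimensions, the largest entry, and the inverse accuracy.

Under the assumptions of Corollary 2, and up to powers of $\Lambda$ and $\log(mW/\varepsilon)$, CVaR regression therefore takes time $\nu m+m^{2.5}$. For equal probabilities it also takes time $(\operatorname{nnz}(Y)+\nu+m^2)\sqrt m$. The latter improves the cutting plane bound $(\operatorname{nnz}(Y)+\nu+m^2)\,m$ by a factor $\sqrt m$, for every shape and sparsity of the design.

## 7. Conclusions

For equally probable observations, CVaR regression reduces to quantile regressions with logarithmically many intercepts, with convergence at a universal linear rate. Unequal probabilities enter the size of these problems only through $\log(1/\omega)$.

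The formulation of Golodnikov et al. (2019) is a single program with fixed parameters, whereas our parameters adapt to the data, and the number of steps to exact optimality depends on the data. Theorem 2 concerns networks satisfying (3), not all possible reductions. Our constants are too large for direct implementation, and we report no numerical experiments.

## Appendix A. Linear Programming Formulations

Problem 2 is the linear program

$$\min_{C,B,\sigma}\sum c_{ab}\sigma_{ab}\quad\text{subject to}\quad\sigma_{ab}\ge\zeta_a-\zeta_b,\quad\sigma_{ab}\ge0,\quad\zeta=(V-YC,B).$$

Its dual variables form a flow $0\le f_{ab}\le c_{ab}$ that is conserved at the auxiliary nodes. Let $z_i$ be the net outflow of observation $i$. The dual maximizes $z^TV$ subject to $Y^Tz=0$.

Any flow that respects the capacities and is conserved at the auxiliary nodes satisfies, for every $\zeta=(X,B)$,

$$z^TX=\sum f_{ab}(\zeta_a-\zeta_b)\le\sum c_{ab}[\zeta_a-\zeta_b]^+.$$

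Thus $z^TX\le H_y(X)$, and strong duality gives (4).

## Appendix B. Sparse Networks for Weighted Tournaments

Networks in this appendix have no auxiliary nodes. A *labelled interval* is an interval cut into finitely many pieces, each labelled by a node. Given a node set $S$, let $\Omega$ be the union of the pieces with labels in $S$. Put $d(I)=\min\{|I\cap\Omega|,|I\setminus\Omega|\}$ and $\chi=10^{-6}$.

For every square $N$ there is an explicit 8-regular graph on $N$ vertices with second eigenvalue at most $5\sqrt2$ (Gabber and Galil 1981; Hoory et al. 2006, Theorem 8.2). A fixed power of its lazy transition matrix is a doubly stochastic matrix $\Gamma$ with $O(1)$ nonzero entries per row and column and $\|\Gamma-\Pi\|_2\le\chi$, where $\Pi=\mathbf 1\mathbf 1^T/N$.

**Lemma A1.** *Let $I,I'$ be labelled intervals of length $L$, with $n$ pieces in total. There is a network with $O(n)$ arcs whose cut function $c_{I,I'}$ satisfies*

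$$c_{I,I'}(S)\le L\min\{|I\cap\Omega|,|I'\setminus\Omega|\},\tag{A1}$$

$$\big|c_{I,I'}(S)-|I\cap\Omega|\,|I'\setminus\Omega|\big|\le2\chi L\,(d(I)+d(I')).\tag{A2}$$

**Proof.** Choose a square $N\in[n/\chi,4n/\chi]$ and divide each interval into $N$ equal cells. For $\tau\in(0,L/N)$, let $e_\tau\in\{0,1\}^N$ record membership in $\Omega$ of the points at offset $\tau$ in the cells of $I$. Define $e'_\tau$ likewise for $I'$, and set

$$c_{I,I'}(S)=L\int_0^{L/N}e_\tau^T\Gamma(\mathbf 1-e'_\tau)\,d\tau.$$

This is a cut function. For each nonzero $\Gamma_{ab}$, superimpose cell $a$ of $I$ on cell $b$ of $I'$; each overlap of two pieces gives one arc. There are $O(n)$ overlaps. Double stochasticity gives (A1).

Let $\kappa,\kappa'\in\{0,1\}$ be the majority values of $\mathbf 1_\Omega$ on $I,I'$. Since $\Gamma-\Pi$ annihilates constants on both sides,

$$|e_\tau^T(\Gamma-\Pi)(\mathbf 1-e'_\tau)|\le\tfrac\chi2\big(\|e_\tau-\kappa\mathbf 1\|_2^2+\|e'_\tau-\kappa'\mathbf 1\|_2^2\big).$$

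So replacing $\Gamma$ by $\Pi$ changes $c_{I,I'}$ by at most $\frac\chi2L(d(I)+d(I'))$.

Let $\bar e_\tau$ be the mean of the coordinates of $e'_\tau$, and let $\bar e$ be its average over $\tau$. At most $n$ cells contain a cut point, so $|\bar e_\tau-\bar e|\le\chi$. The expression with $\Pi$ differs from $|I\cap\Omega||I'\setminus\Omega|$ by

$$\Big|L\int_0^{L/N}\mathbf 1^T(e_\tau-\kappa\mathbf 1)(\bar e_\tau-\bar e)\,d\tau\Big|\le\chi L\,d(I).\qquad\square$$

For $\Omega\subseteq[0,1]$, let $s=|\Omega|$ and $M=\Omega\,\triangle\,[0,s]$. The measure of the *inversions*, the pairs $t'<t$ with $t\in\Omega$ and $t'\notin\Omega$, is

$$\operatorname{Inv}=\int_\Omega t\,dt-\frac{s^2}2=\int_M|t-s|\,dt.\tag{A3}$$

**Lemma A2.** *Let $[0,1]$ be labelled with $l$ pieces, and let $D\ge1$ be an integer. There is a network with $O(lD)$ arcs whose cut function satisfies $c\le8\operatorname{Inv}$ and $\operatorname{Inv}\le100(c+2^{1-D})$.*

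**Proof.** A *block* is a pair of nonadjacent dyadic intervals $I'<I$ of equal length $L$ whose parents are adjacent. The rectangles $I'\times I$ tile $\{t'<t\}$ up to a null set. Each interval is the left member of at most two blocks and the right member of at most two. Call $|I\cap\Omega||I'\setminus\Omega|$ the *mass* of the block. The masses sum to $\operatorname{Inv}$. Let $c_\infty$ be the sum of $c_{I,I'}$ over all blocks.

*Upper bound.* The gap in a block is at least $L$. So either $I$ lies at distance at least $L/2$ to the right of $s$, or $I'$ lies at distance at least $L/2$ to its left. The right side of (A1) is then at most $L|M\cap I|$ or $L|M\cap I'|$, respectively. A point $t\in M$ is charged at most $2\sum_{L\le2|t-s|}L\le8|t-s|$, where the sum is over dyadic lengths. Hence $c_\infty\le8\operatorname{Inv}$.

*Lower bound.* Assume $\Delta=\sqrt{\operatorname{Inv}}>0$. Let $R$ be the part of the last integral in (A3) where $|t-s|>3\Delta$. Call a block *small* if $L\le6\Delta$, and *remote* if both members are at distance at least $L$ from $s$. The preceding charging also bounds masses. It shows that the small blocks have total mass at least $\operatorname{Inv}-8R$.

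Take $t\in M$ with $z=t-s>3\Delta$. By (A3),

$$|\Omega\cap(t-z/3,t)|\le\frac{3\Delta^2}{2z}\le\frac z6.$$

So $t$ forms inversions with points $t'\in(t-z/3,t)$ of total measure at least $z/6$. The block containing such a pair has $L\le z/3$ and $\inf I'\ge t'-L\ge s+L$, so it is remote. The case $t<s$ is symmetric and gives different pairs. Thus the remote blocks have mass at least $R/6$. The blocks that are small or remote therefore have mass at least

$$\max\{\operatorname{Inv}-8R,\ R/6\}\ge\operatorname{Inv}/49.$$

We next sum $L(d(I)+d(I'))$ over these blocks. A member $I$ of a remote block has $d(I)\le|M\cap I|$, so remote blocks contribute at most $\int_M4\sum_{L\le|t-s|}L\,dt\le8\operatorname{Inv}$. At most 12 blocks of each length are not remote, and the small ones among them contribute at most $12\sum_{L\le6\Delta}L^2\le576\operatorname{Inv}$. By (A2),

$$c_\infty\ge(1/49-1168\chi)\operatorname{Inv}\ge\operatorname{Inv}/100.$$

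*Size.* Discard the blocks with $L<2^{-D}$, which contribute at most $2^{1-D}$. Discard also the blocks lying within one piece, which contribute zero. The convex hull of every remaining block contains a cut point. Each cut point lies in $O(1)$ such hulls for each length, so $O(lD)$ arcs remain. □

A *weighted tournament* on $l$ nodes with weights $v_i>0$ is an array $x_{ij}\ge0$ with $x_{ij}+x_{ji}=v_iv_j$ for all $i,j$, including $i=j$. Its *scores* are $\xi_i=\sum_jx_{ij}/v_i$. With $s=v(S)$, its cut function is

$$f(S)=\sum_{i\in S,\,j\notin S}x_{ij}=\sum_{i\in S}v_i\xi_i-\frac{s^2}2.$$

**Lemma A3.** *From the weights, the scores, and an integer $D\ge1$, one can construct in $O(lD\log(2l))$ operations a network with $O(lD)$ arcs whose cut function satisfies*

$$c\lesssim f\lesssim c+2^{-D}\Big(\sum_iv_i\Big)^2.$$

*If, apart from at most two exceptional nodes, all weights lie in $[w/3,w]$ for some $w$, then each nonexceptional node is incident to $O(D)$ arcs.*

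**Proof.** Scale the total weight to 1, and number the nodes by increasing score. Put $t_k=v_1+\dots+v_k$. Label $J_i=[t_{i-1},t_i)$ by $i$, and let $\xi(t)=\xi_i$ on $J_i$. Define

$$\rho(\lambda)=\min_{0\le k\le l}\sqrt{2f(\{1,\dots,k\})+(\lambda-t_k)^2}.$$

This function is 1-Lipschitz and vanishes at 0 and 1. The expression under the root equals $\lambda^2-2\sum_{i\le k}v_i(\lambda-\xi_i)$. Hence $\rho(\lambda)^2=\lambda^2-2\sum_iv_i[\lambda-\xi_i]^+$, and for $\lambda=\xi_i$ both $k=i-1$ and $k=i$ attain the minimum. It follows that

$$|t-\xi(t)|\le\rho(\xi(t)),\qquad f(S)=\frac{\rho(s)^2}2+\int_{M'}|\xi(t)-s|\,dt,\tag{A4}$$

where $M'=\{t\in\Omega:\xi(t)>s\}\cup\{t\notin\Omega:\xi(t)<s\}$.

Let $\mathcal W$ consist of the maximal dyadic intervals $I\subseteq[0,1)$ for which $\rho\ge5|I|$ at the midpoint. They partition $\{\lambda\in[0,1]:\rho(\lambda)>0\}$. This set contains all scores, since $\rho(\xi_i)\ge v_i/2$. By maximality, $4|I|\le\rho\le11|I|$ on $I$. The concentric triple $I^*$ lies in $[0,1]$, and $3|I|\le\rho\le12|I|$ on it. So each point lies in $O(1)$ triples.

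Form a labelled interval $\hat I$ by concatenating copies of $I^*$ and of $\xi^{-1}(I)$. By (A4), $|\xi^{-1}(I)|\le23|I|$. Let $\beta_I=|\hat I\cap\Omega|\,|\hat I\setminus\Omega|$. We claim that

$$f\lesssim\operatorname{Inv}+\sum_{I\in\mathcal W}\beta_I\lesssim f.\tag{A5}$$

Call $I$ *near* if its distance from $s$ is at most $2|I|$, and *far* otherwise. A near interval satisfies $2|I|\le\rho(s)\le13|I|$. So there are $O(1)$ near intervals, and their squared lengths sum to $O(\rho(s)^2)$. Put $m_I=|M'\cap\xi^{-1}(I)|$.

*Second inequality in (A5).* We have $|t-\xi(t)|\le\rho(s)+|\xi(t)-s|$. If $|t-s|>2\rho(s)$, this forces $\xi(t)$ to lie on the same side of $s$ as $t$, with $|\xi(t)-s|\ge|t-s|/4$. Therefore

$$\operatorname{Inv}\le4\rho(s)^2+4\int_{M'}|\xi(t)-s|\,dt\le8f.$$

Near intervals contribute $O(\rho(s)^2)$ to $\sum\beta_I$. For a far interval, $I^*$ is at distance at least $|I|$ from $s$, and $\beta_I\le26|I|(|M\cap I^*|+m_I)$. These terms sum to $O(\operatorname{Inv}+f)$ by (A3) and (A4).

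*First inequality in (A5).* If $\rho(s)>0$, take $I\in\mathcal W$ containing $s$. If $|M\cap I^*|\ge|I|/2$, then $\operatorname{Inv}\ge|I|^2/16$. Otherwise $\beta_I\ge|I|^2/4$. In both cases $\rho(s)^2\lesssim\operatorname{Inv}+\beta_I$.

Split the integral in (A4) according to the interval $I\in\mathcal W$ containing $\xi(t)$.

- Near intervals contribute $O(\rho(s)^2)$.
- A point $t\in M'$ with $|\xi(t)-s|\ge22|I|$ lies in $M$ and has $|\xi(t)-s|\le2|t-s|$. Such points contribute at most $2\operatorname{Inv}$.
- The other points of a far interval contribute at most $22|I|m_I$. If $|M\cap I|\le|I|/2$, then $|I|m_I\le2\beta_I$. Otherwise $|I|m_I\le23|I|^2\le23\int_{M\cap I}|t-s|\,dt$.

Summing proves (A5).

*The network.* Represent $\operatorname{Inv}$ by Lemma A2. Represent $\beta_I$ by $c_{\hat I,\hat I}$, which has relative error at most $8\chi$ by (A2). Omit the intervals with $|I|<2^{-D}$, which contribute $O(2^{-D})$, and those for which $\hat I$ has a single label.

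For each remaining $I$, either $I^*$ contains some $t_k$, or $I$ contains a score. So the intervals $\hat I$ have $O(l)$ pieces in total. They are found with $O(lD)$ evaluations of $\rho^2$, each by binary search. The pieces of each block in Lemma A2 are also located by binary search. This gives the bounds on size and time.

*Degrees.* Under the assumption on the weights, each interval of length $L$ used in Lemma A1 has $O(1+L/w)$ pieces. A piece of a nonexceptional node $i$ therefore meets $O(1)$ cells. Each translate of a part of that piece has length at most $w$ and meets $O(1)$ pieces. So each application of Lemma A1 gives $O(1)$ arcs at $i$.

A retained block involving $i$ has an endpoint of $J_i$ in its convex hull, so there are $O(D)$ such blocks. A retained $\hat I$ involving $i$ is of one of three kinds: $I$ contains $\xi_i$; or $I^*$ contains an endpoint of $J_i$; or $I^*\subseteq J_i$ and $I$ contains another score $\xi_j$. In the last case $|I|\ge v_j/22$. Each kind therefore occurs $O(1)$ times. □

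## Appendix C. Proof of Theorem 1

Write $F=F_y$. By (1) and Lemma 1, it suffices to find a network of the stated size with $h\lesssim F\lesssim h$, and then to rescale it so that $h\le F$. Since $F\le1$, truncating the capacities at 1 afterwards does not change $h$.

Number the observations by decreasing $y_i/w_i$. Put $t_j=w_1+\dots+w_j$ and $T=t_\nu>1$.

**Step 1. Densities.** We construct step functions $\theta_i\ge0$ on $[0,T]$ with

$$\sum_i\theta_i=1,\qquad\int\theta_i=w_i,\qquad\int\theta_iq=y_i.\tag{A6}$$

The construction is a discrete form of the shadows of Beiglböck and Juillet (2016). Let $\hat q$ be the average of $q$ on each $[t_{j-1},t_j)$. It is nonincreasing, and

$$y_1+\dots+y_k\le\int_0^{t_k}\hat q,\quad\text{with equality for }k=\nu.\tag{A7}$$

The integral of $\hat q$ over $[x,x+w_1]$ is at least $y_1$ at $x=0$. It is at most $y_1$ at $x=T-w_1$, because the overall mean of $\hat q$ is at most $y_1/w_1$. Choose $x$ giving equality, assign this window to observation 1, remove it, and close the gap.

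Condition (A7) persists for the remaining observations. To see this, let $t=w_2+\dots+w_k$. If $t\ge x$, subtract $y_1$ from (A7). If $t<x$, use $\hat q\ge y_1/w_1$ on $[0,x)$.

By induction we obtain a partition into sets $E_i$, with at most $2\nu$ cut points, such that $|E_i|=w_i$ and $\int_{E_i}\hat q=y_i$. Let $\theta_i$ be the average of $\mathbf 1_{E_i}$ on each $[t_{j-1},t_j)$. Then (A6) holds, and only $O(\nu)$ of these averages are nonzero. Store the remaining steps of $\hat q$ in a balanced search tree. Each window is then found by two binary searches and a linear equation, for a total of $O(\nu\log^2\nu)$ operations.

**Step 2. Localization.** Fix $S$. Put $e=\sum_{i\in S}\theta_i$, $s=w(S)$, and

$$a(u)=\int_u^Te,\qquad b(u)=\int_0^u(1-e),\qquad\psi=\min\{a,b\}.$$

Then $a(u)-b(u)=s-u$ and $\psi(u)=\min\{s,u\}-\int_0^ue$. By (A6),

$$F(S)=\int_0^1\psi(u)\frac{du}u.$$

For an interval $U$, define $a_U,b_U$ by restricting the two integrals to $U$, and put

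$$\operatorname{Inv}(U)=\iint_{t'<t,\ t,t'\in U}e(t)(1-e(t'))\,dt'dt=\int_U\min\{a_U,b_U\}\,du.$$

The two expressions agree: when $U$ starts at 0, both equal $\int_Ute(t)\,dt-\frac12(\int_Ue)^2$.

For $k\in\mathbb Z$, set

$$u_k=\frac1{1+2^{-k}},\qquad\mu_k=\ln\frac{u_{k+1}}{u_k},\qquad\gamma_k=\min\{a(u_{k+1}),b(u_k)\},$$

$$P_k=[u_k,u_{k+1}],\qquad U_k=[u_{k-1},u_{k+2}],\qquad U'_k=[u_{k-2},u_{k+3}].$$

Since $\mu_k=\ln(1+1/(2^{k+1}+1))$, we have $\mu_{k+1}\le\mu_k\le2\mu_{k+1}$ and $u_{k+1}\le2u_k$.

As a function of $S$, $\gamma_k$ is the cut function of a star with one auxiliary node. The arc from $i$ has capacity $\int_{u_{k+1}}^T\theta_i$, and the arc to $i$ has capacity $\int_0^{u_k}\theta_i$.

We have $\gamma_k\le\psi$ on $P_k$, and almost every point of $(0,1)$ lies in five windows $U'_k$. Hence

$$\sum_k\mu_k\gamma_k\le F,\qquad\sum_k\frac{\operatorname{Inv}(U'_k)}{u_{k+3}}\le5F.\tag{A8}$$

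Conversely,

$$F\le9\sum_k\mu_k\gamma_k+16\sum_k\frac{\operatorname{Inv}(U_k)}{u_{k+3}}.\tag{A9}$$

To prove (A9), let $s\in P_k$. Then $\gamma_j=b(u_j)$ for $j<k$, and $\gamma_j=a(u_{j+1})$ for $j>k$. Bound the integral of $\psi/u$ in three parts.

- On $P_j$ with $j\le k-2$, it is at most $\mu_j\gamma_{j+1}\le2\mu_{j+1}\gamma_{j+1}$.
- On $P_j$ with $j\ge k+2$, it is at most $\mu_{j-1}\gamma_{j-1}$.
- On $U_k$, we have $\psi\le\gamma_{k-1}+\gamma_{k+1}+\min\{a_{U_k},b_{U_k}\}$. Also $\int_{U_k}du/u\le7\mu_{k+1}\le7\mu_{k-1}$ and $1/u\le16/u_{k+3}$.

Adding these gives (A9). If $s\ge1$, the first estimate applies to every $j$. The case $s=0$ is trivial.

**Step 3. A network for each window.** Fix $k$. Call observation $i$ *right* if $\int_{u_{k+3}}^T\theta_i\ge w_i/3$. Otherwise call it *left* if $\int_0^{u_{k-2}}\theta_i\ge w_i/3$, and *inner* if neither holds. An inner observation has more than a third of its mass in $U_k'$. So each observation is inner for fewer than 15 values of $k$.

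Let $\tilde\theta_i$ be $\theta_i$ restricted to $U'_k$ if $i$ is inner, and to $U_k$ otherwise. Put

$$v_i=\int\tilde\theta_i,\qquad x_{ij}=\iint_{t'<t}\tilde\theta_i(t)\tilde\theta_j(t')\,dt'dt.$$

After nodes of zero weight are dropped, this is a weighted tournament of total weight at most $|U_k'|$. Its cut function satisfies $\operatorname{Inv}(U_k)\le f_k\le\operatorname{Inv}(U'_k)$.

In this tournament, merge the right nodes into one auxiliary node and the left nodes into another. The result is again a weighted tournament, and its scores are computable in $O(\nu)$ operations. Link each right or left observation $i$ to its auxiliary node by two opposite arcs of capacity $v_i|U'_k|$. Let $\tilde f_k$ be the cut function of this network.

Fix the sides of the two auxiliary nodes, and let $\lambda$ be the capacity of the links that are cut. Obtain $S^\circ$ from $S$ by moving each right or left observation to the side of its auxiliary node. The cut has value $f_k(S^\circ)+\lambda$. Moving $i$ changes $f_k$ by at most $v_i|U'_k|$, so $|f_k(S^\circ)-f_k(S)|\le\lambda$.

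The right observations in $S$ have total $v$-weight at most $2a(u_{k+3})$, and those outside $S$ have at most $b(u_{k+2})$. For the left observations, the corresponding bounds are $a(u_{k-1})$ and $2b(u_{k-2})$. Choosing the sides to minimize $\lambda$ gives

$$\operatorname{Inv}(U_k)\le\tilde f_k\le\operatorname{Inv}(U'_k)+4|U'_k|(\gamma_{k-2}+\gamma_{k+2}).\tag{A10}$$

Now replace the merged tournament by the network of Lemma A3, keeping the links. The comparison in that lemma holds for every choice of sides. So the new cut function satisfies $c_k\lesssim\tilde f_k\lesssim c_k+2^{-D}|U'_k|^2$.

Using distinct auxiliary nodes for distinct terms, define

$$h_1=\sum_{|k|\le D}\Big(\mu_k\gamma_k+\frac{c_k}{u_{k+3}}\Big).$$

We have $|U'_k|/u_{k+3}\le31\mu_{k+2}\le31\mu_{k-2}$. So (A8) and (A10) give $h_1\lesssim F$. Also $\mu_k\gamma_k\le|P_k|$ and $\operatorname{Inv}(U_k)/u_{k+3}\le|U_k|$, so the terms of (A9) with $|k|>D$ sum to $O(2^{-D})$. Finally, $\sum_k|U_k'|^2/u_{k+3}\le5$. Therefore

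$$h_1\lesssim F\lesssim h_1+2^{-D}.\tag{A11}$$

**Step 4. Removal of the additive error.** Let $\eta=\omega^4/8$. Let $\kappa$ be the first index with $t_\kappa\ge1-\omega/2$, and write $[k]=\{1,\dots,k\}$. Call $S$ *special* if $S=[k]$ with $0\le k\le\kappa$, or if $S\supsetneq[\kappa]$. We claim that

$$F(S)\ge\omega^3/8\ge\nu\eta\quad\text{if }S\text{ is not special}.\tag{A12}$$

Let $j\le\kappa$ be the first index missing from such a set. Put $u=t_{j-1}<1-\omega/2$ and $w'=w(S)-u\ge\omega$. Let $\lambda=w_j/(w'+w_j)\ge p_j\ge\omega$. The ordering of the ratios $y_i/w_i$ gives

$$y(S)\le\lambda\,y([j-1])+(1-\lambda)\,y(S\cup\{j\}).$$

Consequently,

$$F(S)\ge\int_0^1\big(\min\{u+w',v\}-\lambda\min\{u,v\}-(1-\lambda)\min\{u+w'+w_j,v\}\big)\frac{dv}v.$$

The bracket is nonnegative by concavity, and it equals $\lambda(v-u)$ on $[u,u+\omega/2]$. This proves (A12).

Build one more network, with one auxiliary node $o$ and the following arcs:

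- $k\to k+1$, of capacity $\min\{F([k]),\eta\}$, for $1\le k<\kappa$;
- $\kappa\to o$, of capacity $\min\{F([\kappa]),\eta\}$;
- $j\to o$, of capacity $\eta$, and $o\to j$, of capacity $y_j$, for $j>\kappa$.

Its cut function $h_0$ never exceeds $\nu\eta$. On $[k]$ with $k\le\kappa$ it equals $\min\{F,\eta\}$; for $k=\kappa$ this uses $F([\kappa])\le y(\mathcal N\setminus[\kappa])$. If $S\supsetneq[\kappa]$, then $w(S)\ge1$ and $F(S)=y(\mathcal N\setminus S)$, so $\min\{F,\eta\}\le h_0\le F$. Together with (A12), this shows that $h_0\le F$ everywhere, and $h_0=F$ wherever $F<\eta$.

Choose $D=O(\Lambda)$ so that the additive term in (A11), including its constant, is at most $\eta/2$. Then $F\lesssim h_1$ wherever $F\ge\eta$. Hence $h=h_0+h_1$ satisfies $h\lesssim F\lesssim h$.

**Step 5. Size.** There are at most $3(2D+1)+1$ auxiliary nodes. The stars, the links, and $h_0$ give $O(D)$ arcs at each observation. The tournaments have fewer than $15\nu$ inner nodes in total. A tournament without inner nodes needs at most two arcs once parallel arcs are merged. So Lemma A3 gives $O(\nu D)$ arcs and $O(\nu\Lambda^2)$ operations.

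For equal probabilities, all inner weights lie in $[w_1/3,w_1]$. The degree bound of Lemma A3 then applies, with the two auxiliary nodes as the exceptions. Theorem 1 is proved. □

## Appendix D. Proof of Theorem 2

Put $b=(1-\alpha)\nu$, $n=\lceil b\rceil$, and $y_i=g(i/b)-g((i-1)/b)$. Concavity of $g$ gives $y\in\mathcal Q$. The vector $y$ vanishes on $Z=\{n+1,\dots,\nu\}$, and $|Z|\ge\alpha\nu/2$.

Take a network satisfying (3), and merge its parallel arcs. We may assume $r\le\nu^{1/4}$, since otherwise there is nothing to prove for large $\nu$. Multiply $F=F_y$ and all capacities by $b^2$.

Let $L\in[\nu^{1/3},\nu^{2/3}]$ be a power of two. Put $P=\{1,\dots,n-L\}$ and $J=\{n-L+1,\dots,n\}$. For $U\subseteq Z$,

$$F(P)=F(P\cup J\cup U)=0,\qquad F(P\cup U)=b^2\int_{(n-L)/b}^{(n-L+|U|)/b}q(t)\,dt.$$

Since $q(t)\sim1-t$ as $t\uparrow1$, for large $\nu$ we have

$$F(P\cup U)\le2L\ \text{ if }|U|=1,\qquad L^2/3\le F(P\cup U)\le L^2\ \text{ if }|U|\ge L.$$

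Let $|U|=L$. By the max-flow min-cut theorem, there is a flow of value at least $L^2/(3K)$ from $P\cup U$ to the other observations, along paths whose interior nodes are auxiliary. Since $h(P)=h(P\cup J\cup U)=0$, all these paths go from $U$ to $J$.

Call an arc from $Z$ to an auxiliary node *light* if its capacity is at most $2L$. Suppose an arc $i\to o$ from $Z$ to an auxiliary node is not light. Then the paths whose first auxiliary node is $o$ carry at most $2L$ in total. Otherwise this arc and the remainders of those paths would give $h(P\cup\{i\})>2L$. Consequently,

$$\frac{L^2}{3K}\le c(U\to J)+2Lr+c(\text{light arcs from }U).$$

Sum this inequality over at least $\alpha\nu/(4L)$ disjoint sets $U$. We have $c(Z\to J)\le h(P\cup Z)\le L^2$, $r=o(L)$, and $L=o(\nu)$. So the light arcs have total capacity at least $\alpha\nu L/(20K)$.

Divide by $L$ and sum over the admissible values of $L$, of which there are at least $\frac14\log_2\nu$. An arc of capacity $c$ contributes at most $\sum_{L\ge c/2}c/L\le4$. Hence there are at least $\alpha\nu\log_2\nu/(320K)$ arcs from $Z$ to auxiliary nodes. Their number is at most $\nu r$. Theorem 2 is proved. □

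## Appendix E. Proof of Corollary 2

**Step 1. One call.** Let $y\in\mathcal Q$ and $0<\delta\le\sigma\le1$, and put

$$h^*=\min_C\{H_y(Z_0(C))+\sigma\|C\|_1\}.$$

We show that one call gives a vector $C$ of value at most $h^*+\delta$, and a vector $z$ with

$$z^TX\le H_y(X)\ \text{ for all }X,\qquad\|Y^Tz\|_\infty\le\sigma+\delta,\qquad z^TV\ge h^*-\delta.\tag{A13}$$

With $u=(C,B)$, write the objective as $\sum_e[\rho_e]^+$, where $\rho_e=b_e-a_e^Tu$. There is one term for each arc and two for each coordinate of $C$. For any $M$,

$$\sum_e|\rho_e|+\Big|M+\sum_e\rho_e\Big|=M+2\sum_e[\rho_e]^++2\Big[M+\sum_e\rho_e\Big]^-.\tag{A14}$$

The left side is a median regression. Its dimensions and sparsity are as claimed, by Theorem 1.

Since $h^*\le G_y(V)\le2W$, an exact minimizer has $\|C\|_1\le2W/\sigma$. Its intercepts may be clipped to the range of the residuals. So for a sufficiently large $M\ge\sum_e|b_e|$, polynomial in $m,W,1/\omega,1/\delta$, the minimum of (A14) is $M+2h^*$. Call the solver with accuracy $\delta'=\delta/(5(r+1)W)$. By (A14), its primal output gives the required $C$.

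Let $x_e$ and $x_0$ be the dual output, with $x_0$ belonging to the extra row. Then

$$\sum_e(x_e+x_0)b_e+x_0M\ge M+2h^*-\delta',\qquad\Big\|\sum_e(x_e+x_0)a_e\Big\|_\infty\le\delta'.$$

The first inequality implies $(1-x_0)M\le2\sum_e|b_e|+\delta'$. Thus, for a large enough polynomial $M$, the numbers $\phi_e=(x_e+1)/2\in[0,1]$ satisfy

$$\sum_e\phi_eb_e\ge h^*-\delta',\qquad\Big\|\sum_e\phi_ea_e\Big\|_\infty\le\delta'.$$

Multiplied by the capacities, they give a flow with imbalance at most $\delta'$ at each auxiliary node. Identify all observations with one node, decompose the flow into simple paths and cycles, and delete the paths. This restores conservation at the auxiliary nodes and changes the net outflows $z$ by at most $2r\delta'$ in $\ell_1$-norm. After parallel arcs are aggregated, the decomposition takes $O(r^3)$ operations. Now (A13) follows as in Appendix A.

**Step 2. The iteration.** Start from $y^0=p$. At step $n$, use $\sigma_n=3^n\delta$, let $h_n$ be the corresponding value $h^*$, and set $y^{n+1}=y^n+z^n$. By (A13) and induction, $y^n\in\mathcal Q$ and $\|Y^T(y^n-p)\|_\infty\le\sigma_n$.

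Define $\ell_n$ and $d_n$ as in Theorem 3. Identity (6) now holds up to an error $\sigma_n\|C\|_1$. Hence

$$\bar{\mathcal D}_\alpha(Z_0(C))\le\ell_n+K\big(H_{y^n}(Z_0(C))+\sigma_n\|C\|_1\big).$$

This gives $d_n\le Kh_n$, and therefore $d_{n+1}\le(1-1/K)d_n+\delta$, with $d_0\le2W$. Evaluating the penalized objective at $C^*$ gives $h_n\le d_n+2\sigma_nW$. So the primal output satisfies

$$\bar{\mathcal D}_\alpha(Z_0(C^n))-\mathcal E^*\le K(h_n+\delta)-d_n\le K\big(2W(1-1/K)^n+K\delta+2\sigma_nW+\delta\big).$$

The right side is at most $\varepsilon$ for $n=\lceil K\ln(4KW/\varepsilon)\rceil$ and $\delta=\varepsilon/(8K^2W3^n)$. Take $C_0=CVaR_\alpha(Z_0(C^n))$. Corollary 2 is proved. □

## References

Ajtai, Miklós, János Komlós, and Endre Szemerédi. 1983. Sorting in $c\log n$ Parallel Steps. *Combinatorica* 3: 1–19.

Axiotis, Kyriakos, Adam Karczmarz, Anish Mukherjee, Piotr Sankowski, and Adrian Vladu. 2021. Decomposable Submodular Function Minimization via Maximum Flow. arXiv:2103.03868.

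Beiglböck, Mathias, and Nicolas Juillet. 2016. On a Problem of Optimal Transport under Marginal Martingale Constraints. *Annals of Probability* 44: 42–106.

Černý, Michal, Miroslav Rada, Jaromír Antoch, and Milan Hladík. 2019. A Class of Optimization Problems Motivated by Rank Estimators in Robust Regression. arXiv:1910.05826.

Devanur, Nikhil R., Shaddin Dughmi, Roy Schwartz, Ankit Sharma, and Mohit Singh. 2013. On the Approximation of Submodular Functions. arXiv:1304.4948.

Gabber, Ofer, and Zvi Galil. 1981. Explicit Constructions of Linear-Sized Superconcentrators. *Journal of Computer and System Sciences* 22: 407–20.

Goemans, Michel X. 2015. Smallest Compact Formulation for the Permutahedron. *Mathematical Programming* 153: 5–11.

Golodnikov, Alex, Viktor Kuzmenko, and Stan Uryasev. 2019. CVaR Regression Based on the Relation between CVaR and Mixed-Quantile Quadrangles. *Journal of Risk and Financial Management* 12: 107.

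Hoory, Shlomo, Nathan Linial, and Avi Wigderson. 2006. Expander Graphs and Their Applications. *Bulletin of the American Mathematical Society* 43: 439–561.

Jiang, Haotian, Yin Tat Lee, Zhao Song, and Sam Chiu-wai Wong. 2020. An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games, and Its Applications. *Proceedings of STOC 2020*.

Kaibel, Volker, and Kanstantsin Pashkovich. 2011. Constructing Extended Formulations from Reflection Relations. *Proceedings of IPCO 2011*.

Koenker, Roger, and Gilbert Bassett. 1978. Regression Quantiles. *Econometrica* 46: 33–50.

Kyng, Rasmus, Yin Tat Lee, Richard Peng, Sushant Sachdeva, and Daniel A. Spielman. 2016. Sparsified Cholesky and Multigrid Solvers for Connection Laplacians. *Proceedings of STOC 2016*.

Lee, Yin Tat, and Aaron Sidford. 2015. Efficient Inverse Maintenance and Faster Algorithms for Linear Programming. *Proceedings of FOCS 2015*.

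Li, Yuanzhi, Shushu Zhang, and Xuming He. 2026. Expected Shortfall Regression via Optimization. arXiv:2602.18865.

Rockafellar, R. Tyrrell, Johannes O. Royset, and Sofia I. Miranda. 2014. Superquantile Regression with Applications to Buffered Reliability, Uncertainty Quantification, and Conditional Value-at-Risk. *European Journal of Operational Research* 234: 140–54.

van den Brand, Jan, Yin Tat Lee, Yang P. Liu, Thatchaphol Saranurak, Aaron Sidford, Zhao Song, and Di Wang. 2021. Minimum Cost Flows, MDPs, and $\ell_1$-Regression in Nearly Linear Time for Dense Instances. arXiv:2101.05719.

Veldt, Nate, Austin R. Benson, and Jon Kleinberg. 2021. Approximate Decomposable Submodular Function Minimization for Cardinality-Based Components. arXiv:2110.14859.

Yoshida, Yuichi. 2026. Beyond Cut Balance: Spectral Sparsification of the Nonlinear Directed Laplacian. arXiv:2609.08177.
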